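\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{Cor}{Corollary}

\title{\LARGE \bf
Nonparametric Observability and Identifiability of Epidemic Dynamics from Under-Reported Reinfections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the dates of reported infections, linked by individual, determine the infections that were never reported.
In the model, each infection gives full protection for a random time, each individual has a fixed susceptibility, and infections are reported independently with a probability that depends on the date.
The force of infection, the reporting probability, the law of the protection time and the light-tailed distribution of susceptibility are all unknown, and no parametric form or initial condition is imposed.
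We prove that the exact correlations of order at most five of the reported dates determine all of them, and hence the true incidence, whenever susceptibility is heterogeneous.
The same holds for a homogeneous population if the force of infection varies and the protection time is not exponential.
Neither of these two conditions can be dropped.
If protection always lasts at least $\tau$, the observation window must exceed $6\tau$ and identification holds at distance $3\tau$ from its ends.
For SIRS and SEIRS stage structures, order three is enough and order two in general is not.
\end{abstract}

\section{INTRODUCTION}

Surveillance records only part of the infections, and that part changes with testing policy and behavior.
It is usually estimated from external surveys of prevalence or antibodies \cite{Colman,Lobay}.
Whether it can be deduced from the reports themselves is a question of observability and identifiability, see \cite{Cunniffe} for a survey.
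Bergstr\"om et al.\ \cite{Bergstrom} showed that under-reporting is confounded with prior immunity in a SIR epidemic.
A scaling ambiguity of the same kind is described in \cite{Lack}, where it is also noticed that reinfection breaks this scaling.
Kubik et al.\ \cite{Kubik} proved joint observability and identifiability of the SIRS model when a constant unknown fraction of the infected is measured.
Loman et al.\ \cite{Loman} recently treated outputs that are unknown, but fixed, functions of the state.
The positive results among these rest on a transmission model with constant coefficients.
If transmission and reporting both vary freely, the curve of reported cases gives only a lower bound on the incidence.

Reinfections provide another source of information.
Following Katriel \cite{Katriel}, Fang and Bliman \cite{FB} structured the SEIRS model by the number of infections, and asked what is gained by measuring this structure.
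For a SIS model with three unknown constants, they proved that observing the primo-infected along with the infected restores observability and identifiability.
Their measurement presupposes that true first infections can be recognized.
A registry cannot do so, since an earlier infection may have been missed.
It does contain the dates of the successive \emph{reported} infections of each person, which have been used to monitor the risk of reinfection \cite{Pulliam}.
For fully observed events, covariates or repeated spells are known to identify hidden heterogeneity \cite{ER,Honore}, but those results do not cover missing events.

We answer the question of \cite{FB} for such registries, with no model for transmission or for the time course of reporting.
The information comes from the fact that an unreported infection still protects its host, and so delays the next report.
Section \ref{s2} states the model, in which immunity is all-or-nothing and individuals may differ in susceptibility.
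Section \ref{s3} studies reinfections that occur just after the shortest possible protection time.
Section \ref{s4} contains the main result: away from the ends of a long enough window, all the unknowns are determined, provided that the population is heterogeneous, or that the force of infection varies and the protection time is not exponential.
Section \ref{s5} strengthens this for a class that contains the SEIRS model, and allows individuals to differ in their propensity to report.
Section \ref{s6} shows that the exceptions are real.
One of them is the homogeneous SIS model, once its coefficients of transmission and reporting are allowed to vary.

\section{A MODEL OF REPORTED REINFECTIONS}
\label{s2}

The population is observed on $[0,T)$, with $0<T\le\infty$.
Each individual has a fixed susceptibility $x>0$ and, while susceptible, is infected at rate $x\lambda(t)$.
After each infection the individual is not susceptible for a time $D\in(0,\infty]$, which includes latency, infectiousness and immunity.
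These times are independent, with a common law.
The value $D=\infty$ accounts for permanent immunity or death from the disease.
An infection at time $t$ is reported, with its date, with probability $\alpha(t)$ and independently of everything else.
Natural deaths occur at a known rate $\mu\geq0$, as in \cite{FB}.

We write $S_t(dx)$ for the number of individuals of susceptibility $x$ who are susceptible at time $t$.
The true incidence is
\[
j(t):=\lambda(t)\int x\,S_t(dx).
\]

\begin{Def}
A \emph{parameter} is a quadruple $\theta=(\lambda,\alpha,Q,S)$ such that:
\begin{enumerate}
\item $\lambda>0$ and $\alpha\in(0,1]$ are continuous on $[0,T)$;
\item $Q(u)=\mathbb P(D\le u)$, so that $Q(0)=0$, and $\tau:=\inf\{u:Q(u)>0\}<T$;
\item $S_t(dx)=p(t,x)m(dx)$, where $m\neq0$ is a measure on $(0,\infty)$ with $\int e^{\varepsilon x}m(dx)<\infty$ for some $\varepsilon>0$, and $p>0$ is measurable, continuous in $t$, and bounded on $[0,t]\times(0,\infty)$ for each $t<T$.
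\end{enumerate}
It is \emph{homogeneous} if $m$ is concentrated at one point, and \emph{heterogeneous} otherwise.
\hfill$\square$
\end{Def}

No equation is imposed on $\lambda$ or $S$.
The contact rate, the recruitment, the initial state and the population size may therefore be unknown.
Multiplying all susceptibilities by $k>0$ and dividing $\lambda$ by $k$ does not alter the epidemic.
We call this a \emph{change of unit}, and we take $x=1$ for homogeneous parameters.

Put $P:=1-Q$ and $a:=\alpha\lambda$, and write $f*g(u):=\int_0^uf(u-v)g(v)\,dv$.
Let $K^x(s,t)$ be the probability, natural death aside, that an individual of susceptibility $x$ infected at time $s$ is susceptible at time $t\geq s$.
The protected periods of an individual are disjoint, so
\begin{equation}
\label{volt}
K^x(s,t)=Q(t-s)-x\!\int_s^t\!P(t-v)\lambda(v)K^x(s,v)\,dv.
\end{equation}
This is the usual equation for a Poisson process with random dead time \cite{Deger}.
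It has a unique locally bounded solution.

Consider the expected number of $n$-tuples $t_1<\dots<t_n$ of reported infections, consecutive or not, that belong to one individual.
The history of an individual restarts at each infection, and independent reporting contributes one factor $\alpha(t_i)$ per date \cite{DVJ}.
The density of this number is thus $e^{-\mu(t_n-t_1)}\rho_n$, where
\begin{equation}
\label{rho}
\rho_n:=\prod_{i=1}^na(t_i)\int x^n\prod_{i=1}^{n-1}K^x(t_i,t_{i+1})\,S_{t_1}(dx).
\end{equation}

\begin{Def}
The function $\rho_n(t_1,\dots,t_n)$ is the \emph{record of order $n$} of $\theta$.
\hfill$\square$
\end{Def}

The records are the outputs of the system.
The first one, $\rho_1=\alpha j$, is the curve of reported cases.
None of them requires the true rank of an infection.

\section{THE SHORTEST GAPS BETWEEN INFECTIONS}
\label{s3}

Let $Q_0:=Q$ and $Q_{n+1}:=1*Q_n$.
These functions are nondecreasing and vanish on $[0,\tau)$, whence
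\begin{equation}
\label{Qn}
0<Q_{n+1}(u)\le(u-\tau)Q_n(u),\qquad u>\tau.
\end{equation}

\begin{Lem}
\label{l1}
The function $Q(u)-K^x(s,s+u)$ is continuous in $(s,u)$, and
\begin{equation}
\label{bounds}
Q(u)e^{-x\int_s^{s+u}\lambda}\le K^x(s,s+u)\le Q(u).
\end{equation}
Moreover, if $s+\tau<T$, then as $u\downarrow\tau$,
\begin{gather}
\label{edge1}
K^x(s,s+u)/Q(u)\to1,\\
\label{edge2}
\big(Q(u)-K^x(s,s+u)\big)/Q_1(u)\to x\lambda(s+\tau).
\end{gather}
The limit \eqref{edge1} is locally uniform in $s$, and the quotient in \eqref{edge2} lies between $0$ and $x\max_{[s,s+u]}\lambda$.
\hfill$\square$
\end{Lem}

\begin{proof}
Let $Lf:=P*(\lambda(s+\cdot)f)$.
By \eqref{volt}, $K^x(s,s+\cdot)=\sum_{i\geq0}(-x)^iL^iQ$.
The series converges locally uniformly, and its terms with $i\geq1$ are continuous in $(s,u)$.

To be susceptible at $s+u$ it is necessary that $D\le u$.
It is sufficient that, in addition, no infectious contact occurs in $[s,s+u]$.
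This gives \eqref{bounds}.
Inserting the upper bound in \eqref{volt} gives the bound on the quotient in \eqref{edge2}, and \eqref{edge1} follows from \eqref{Qn}.
Inserting \eqref{edge1} in \eqref{volt} and using $P(0+)=1$ gives \eqref{edge2}.
\end{proof}

In particular, $\rho_n$ is jointly right-continuous in $t_1$ and in the gaps $t_{i+1}-t_i$.
Records that agree almost everywhere therefore agree everywhere.
The next lemma separates the values of $x$.

\begin{Lem}
\label{l2}
Let $s+\tau<T$, and let $\pi$ be a signed measure on $(0,\infty)$ such that $|\pi|$ has an exponential moment.
If $\int K^x(s,s+u)\pi(dx)=0$ for all $u>\tau$ close to $\tau$, then $\pi=0$.
\hfill$\square$
\end{Lem}

\begin{proof}
With $K:=K^x(s,s+\cdot)$, iteration of \eqref{volt} yields
\[
K=\sum_{i=0}^n(-x)^iL^iQ+(-x)^{n+1}L^{n+1}K,
\]
where $0\le L^{n+1}K\le L^{n+1}Q$.
Near $\tau$, $L^nQ$ lies between two positive multiples of $Q_n$, so $L^{n+1}Q=o(L^nQ)$ by \eqref{Qn}.
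Suppose that the moments of $\pi$ of order less than $n$ vanish.
Integrating against $\pi$, dividing by $L^nQ(u)$ and letting $u\downarrow\tau$ shows that the moment of order $n$ vanishes too.
All moments are thus zero.
The Fourier transform of $\pi$ is analytic in a strip, so it is zero.
\end{proof}

From now on, a tilde marks the objects attached to a second parameter $\tilde\theta$, and $r:=a/\tilde a$.

\begin{Lem}
\label{l3}
Suppose that $\tilde\rho_n$ is a positive constant multiple of $\rho_n$ for $n=2,3$.
Then $\tilde\tau=\tau$, and
\begin{equation}
\label{c}
c:=\lim_{u\downarrow\tau}\frac{\tilde Q(u)}{Q(u)}=\lim_{u\downarrow\tau}\frac{\tilde Q_1(u)}{Q_1(u)}
\end{equation}
exists in $(0,\infty)$.
If $\tau=0$, then $r$ is constant.
\hfill$\square$
\end{Lem}

\begin{proof}
By \eqref{bounds}, $\rho_2(0,u)$ is zero for $u<\tau$ and positive for $u>\tau$, so $\tilde\tau=\tau$.
By \eqref{edge1}, both $\rho_2(0,u)/Q(u)$ and $\tilde\rho_2(0,u)/\tilde Q(u)$ have finite positive limits, which gives \eqref{c}.
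If $\tau=0$, then \eqref{rho} and Lemma \ref{l1} give, for $s<t$,
\begin{equation}
\label{ratio}
\frac{a(t)}{a(s)}=\lim_{\varepsilon\downarrow0}\frac{\rho_3(s,t,t+\varepsilon)}{\rho_3(s,s+\varepsilon,t+\varepsilon)}.
\end{equation}
The right-hand side is the same for $\theta$ and $\tilde\theta$.
\end{proof}

To \emph{close a gap} in an identity between records means to divide by $Q(u)$, where $u$ is that gap, and to let $u\downarrow\tau$ with $t_1$ and the other gaps fixed.
By Lemma \ref{l1} and dominated convergence, this replaces the corresponding factor $K^x$ by $1$, and the factor $\tilde K^x$ by $c$.

We shall also use Titchmarsh's theorem \cite{Titchmarsh}: if $f,g\in L^1(0,\ell)$ and $f*g=0$ a.e.\ on $(0,\ell)$, then $f=0$ a.e.\ on $(0,\ell_1)$ and $g=0$ a.e.\ on $(0,\ell_2)$, for some $\ell_1,\ell_2\geq0$ with $\ell_1+\ell_2\geq\ell$.

\section{OBSERVABILITY AND IDENTIFIABILITY}
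\label{s4}

We say that $Q$ is \emph{exponential} on an interval $[0,\ell)$ if $P(u)=e^{-\omega u}$ there, for some $\omega>0$.
Homogeneous parameters will be subject to the following condition.

\smallskip
\noindent{\bf(V)} \emph{There exists $t_*\in(\tau,T-\tau)$ such that $\lambda$ is not constant on $[\tau,t_*]$ and $Q$ is not exponential on $[0,T-t_*)$.}
\smallskip

For $T=\infty$, this means that $\lambda$ is not constant on $[\tau,\infty)$ and that $D$ is not exponentially distributed.

\begin{Thm}
\label{t1}
Let $T>6\tau$.
Suppose that $\theta$ is heterogeneous, or that it is homogeneous and satisfies {\rm(V)}.
Let $\tilde\theta$ be any parameter with the same records of order at most $5$ (at most $4$ if $\tau=0$).
Then, after a change of unit,
\[
\tilde\lambda=\lambda,\quad\tilde\alpha=\alpha,\quad\tilde S=S\quad\text{on }[3\tau,T-3\tau),
\]
and $\tilde Q=Q$ on $[0,T-4\tau)$.
In particular, the two parameters have the same true incidence on $[3\tau,T-3\tau)$.
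\hfill$\square$
\end{Thm}

When $\tau=0$, as in models with exponential stages, the conclusion holds on the whole window, however short.
When $\tau>0$, some loss at the boundary is unavoidable, because the values of $\lambda$ on $[0,\tau)$ enter \eqref{rho} only through $\alpha\lambda$.
No regularity of $Q$ is assumed, so a fixed protection time is allowed.

The homogeneous case relies on the following lemma.

\begin{Lem}
\label{l4}
Let $\theta,\tilde\theta$ be homogeneous, with $\tilde K=cK$ for a constant $c>0$.
If $\theta$ satisfies {\rm(V)}, then $c=1$, $\tilde\lambda=\lambda$ on $[\tau,T)$, and $\tilde Q=Q$ on $[0,T)$.
\hfill$\square$
\end{Lem}

\begin{proof}
By Lemma \ref{l1}, $\tilde\tau=\tau$ and \eqref{c} holds.
Put $W:=\tilde Q/c-Q$.
Applying \eqref{edge2} to both sides of $K=\tilde K/c$ shows that $W(u)/Q_1(u)\to(\tilde\lambda-\lambda)(s+\tau)$.
Hence $\tilde\lambda-\lambda$ equals a constant $\kappa$ on $[\tau,T)$.

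Let $F_s(u):=K(s,s+u)$ and $G_s(u):=\lambda(s+u)F_s(u)$.
On $[0,T-s)$, the two equations \eqref{volt} read
\[
F_s+P*G_s=Q,\qquad F_s+\tilde P*(G_s+\kappa F_s)=\tilde Q/c.
\]
Eliminating $F_s$ gives
\begin{equation}
\label{AB}
A*G_s=B\quad\text{on }[0,T-s),
\end{equation}
where $A:=\tilde P-P-\kappa\tilde P*P$ and $B:=W-\kappa\tilde P*Q$ do not depend on $s$.

Choose $s_1,s_2\in[0,t_*-\tau]$ with $\lambda(s_1+\tau)\neq\lambda(s_2+\tau)$.
Then $A*(G_{s_1}-G_{s_2})=0$ on $[0,T-t_*+\tau)$, and $G_{s_1}-G_{s_2}$ is nonzero just after $\tau$ by \eqref{edge1}.
By Titchmarsh's theorem and right-continuity, $A=0$ on $J:=[0,T-t_*)$.
By \eqref{AB}, $B=0$ on $J$ as well.
Adding these two identities, we get
\begin{equation}
\label{expo}
(1/c-1)\,\tilde Q=\kappa\,(1*\tilde P)\quad\text{on }J.
\end{equation}

Suppose that $c\neq1$.
Then \eqref{expo} forces $\tilde P(u)=e^{-\tilde\omega u}$ on $J$ for some real $\tilde\omega$, and $A=0$ forces $P(u)=e^{-(\tilde\omega+\kappa)u}$ on $J$.
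Since $T-t_*>\tau$, we have $\tilde\omega+\kappa>0$, which contradicts (V).
Thus $c=1$, and $\kappa=0$ by \eqref{expo}.
Now \eqref{AB} with $s=0$ reads $(\tilde P-P)*G_0=-(\tilde P-P)$ on $[0,T)$, and Gronwall's lemma gives $\tilde P=P$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{t1}.}
Lemma \ref{l3} applies.
In the first four steps $\theta$ is heterogeneous.
The idea is to subtract two groups of individuals, selected by their reported past, so that the term $Q$ disappears from \eqref{volt}.

\smallskip
\noindent$\bullet$ {\bf Two groups with different susceptibilities.}
Fix $s\in[2\tau,T-2\tau)$.
Call two signed measures $\pi,\tilde\pi$ with exponential moments \emph{matched} if, for all $s<t<t'<T$,
\begin{equation}
\label{M1}
r(t)\int K^x(s,t)\,d\pi=\int\tilde K^x(s,t)\,d\tilde\pi,
\end{equation}
\begin{multline}
\label{M2}
r(t)r(t')\int xK^x(s,t)K^x(t,t')\,d\pi\\
=\int x\tilde K^x(s,t)\tilde K^x(t,t')\,d\tilde\pi.
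\end{multline}
Matched pairs form a vector space.

If $\tau=0$, let
\[
\pi_1:=a(s)x^2S_s,\qquad\pi_2:=a(s)^2x^3S_s.
\]
Define $\tilde\pi_1,\tilde\pi_2$ by the same formulas for $\tilde\theta$, with an extra factor $c$ in $\tilde\pi_2$.
The first pair is matched by equality of the records of orders $2$ and $3$.
The second is matched by equality of those of orders $3$ and $4$, with the first gap closed.

If $\tau>0$, put $s_0:=s-2\tau$ and
\begin{align*}
\pi_1&:=a(s_0)a(s)\,x^3K^x(s_0,s)\,S_{s_0},\\
\pi_2&:=a(s_0)a(s_0+\tau)a(s)\,x^4\,S_{s_0}.
\end{align*}
Define $\tilde\pi_1,\tilde\pi_2$ likewise, with an extra factor $c^2$ in $\tilde\pi_2$.
The first pair is matched by the records of orders $3$ and $4$.
The second is matched by those of orders $4$ and $5$, with the first two gaps closed.
An individual infected at $s_0$ and again before $s$ is almost surely still protected at $s$.
Hence
\[
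K^x(s_0,s)=\int_{[\tau,2\tau]}e^{-x\int_{s_0+v}^s\lambda}\,dQ(v),
\]
which is positive and nonincreasing in $x$.

In both cases, $d\pi_2/d\pi_1$ is strictly increasing in $x$.
As $\pi_1$ is not concentrated at one point, the normalized measure $\pi_2/\|\pi_2\|$ has a strictly larger mean than $\pi_1/\|\pi_1\|$.
The matched pair
\[
\pi:=\frac{\pi_2}{\|\pi_2\|}-\frac{\pi_1}{\|\pi_1\|},\qquad
\tilde\pi:=\frac{\tilde\pi_2}{\|\pi_2\|}-\frac{\tilde\pi_1}{\|\pi_1\|}
\]
therefore satisfies $\int d\pi=0$ and $\int x\,d\pi>0$.
Closing the gap in \eqref{M1} gives $\int d\tilde\pi=0$.

\smallskip
\noindent$\bullet$ {\bf A closed equation.}
Let $Y(t):=\lambda(t)\int xK^x(s,t)\,d\pi$, and define $\tilde Y$ in the same way.
The function $Y$ vanishes before $s+\tau$ and, by \eqref{edge1}, is positive just after $s+\tau$.
Closing the gap $t'-t$ in \eqref{M2} gives $\tilde Y=grY$ on $(s,T-\tau)$, where
\[
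g(t):=\frac{\tilde\lambda(t)\,r(t+\tau)}{c\,\lambda(t)}
\]
is continuous and does not depend on $s$.

We now integrate \eqref{volt} against $\pi$, and its analogue against $\tilde\pi$.
Both measures have mass zero, so \eqref{M1} becomes, for $s+\tau<t<T-\tau$,
\begin{multline}
\label{closed}
r(t)\int_{s+\tau}^tP(t-v)Y(v)\,dv\\
=\int_{s+\tau}^t\tilde P(t-v)g(v)r(v)Y(v)\,dv.
\end{multline}
Dividing by $Z(t):=\int_{s+\tau}^tY$ and letting $t\downarrow s+\tau$ gives $g(s+\tau)=1$.
Since $s$ was arbitrary,
\begin{equation}
\label{g}
g=1\quad\text{on }[3\tau,T-\tau).
\end{equation}

\smallskip
\noindent$\bullet$ {\bf The function $r$ is constant on $[3\tau,T-\tau)$.}
For $\tau=0$ this is part of Lemma \ref{l3}.
Let $\tau>0$.
Then $P=\tilde P=1$ on $[0,\tau)$.
On a small interval $(s+\tau,s+\tau+\varepsilon)$, we have $Z>0$ and \eqref{closed} reduces to
\[
r(t)Z(t)=\int_{s+\tau}^tr(v)\dot Z(v)\,dv.
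\]
So $r$ is locally absolutely continuous on this interval, and $\dot rZ=0$ a.e.
Thus $r$ is constant on a right neighborhood of each point of $[3\tau,T-\tau)$.
Being continuous, it is constant on $[3\tau,T-\tau)$.

\smallskip
\noindent$\bullet$ {\bf Recovery of the unknowns.}
Take $s=2\tau$.
Equation \eqref{closed} now says that $(P-\tilde P)*Y(3\tau+\cdot)=0$ on $[0,T-4\tau)$.
By Titchmarsh's theorem and right-continuity, $\tilde Q=Q$ on $[0,T-4\tau)$.
As $T-4\tau>\tau$, it follows that $c=1$.

A change of unit in $\tilde\theta$ multiplies $r$ by a constant and leaves $g$ unchanged, so we may assume $r=1$ on $[3\tau,T-\tau)$.
Then \eqref{g} gives $\tilde\lambda=\lambda$, and hence $\tilde\alpha=\alpha$, on $[3\tau,T-2\tau)$.

Let $s\in[3\tau,T-3\tau)$.
For $u>\tau$ close to $\tau$, \eqref{volt} now gives $\tilde K^x(s,s+u)=K^x(s,s+u)$ for all $x$.
Equality of the records of order $2$ becomes
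\[
\int K^x(s,s+u)\,x^2(S_s-\tilde S_s)(dx)=0,
\]
and Lemma \ref{l2} yields $\tilde S_s=S_s$.

\smallskip
\noindent$\bullet$ {\bf The homogeneous case.}
Let $\theta$ be homogeneous.
If $\tilde\theta$ were heterogeneous, the preceding steps with the roles exchanged would show that $\theta$ is heterogeneous.
So both are homogeneous.
Equality of $\rho_2(s,t)/\rho_1(s)$ reads $r(t)K(s,t)=\tilde K(s,t)$.
Closing the gap gives $r=c$ on $[\tau,T)$, so $\tilde K=cK$.
Lemma \ref{l4} gives $c=1$, $\tilde Q=Q$ on $[0,T)$, and $\tilde\lambda=\lambda$ on $[\tau,T)$.
On the latter interval, $r=1$ gives $\tilde\alpha=\alpha$, and $\tilde\rho_1=\rho_1$ gives $\tilde S=S$.
\hfill$\blacksquare$

\section{THREE DATES, AND UNEQUAL PROPENSITIES TO REPORT}
\label{s5}

When the protected period is made of two or more successive exponential stages, as in SIRS and SEIRS models, one has
\begin{equation}
\label{stages}
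\tau=0\quad\text{and}\quad Q(u)=o(u)\ \text{ as }u\downarrow0.
\end{equation}
Under this condition, fewer records are needed and the reporting mechanism can be enlarged.
Let each individual have a fixed propensity $z\in(0,1]$, independent of susceptibility and of the infection history, with unknown law $\eta$.
Each infection of that individual is reported with probability $z\alpha(t)$.
The records become $\zeta_n\rho_n$, where $\zeta_n:=\int z^n\eta(dz)$.
The model of Section \ref{s2} is the case $z\equiv1$.

\begin{Thm}
\label{t2}
Let $\theta$ satisfy \eqref{stages}.
Suppose that $\theta$ is heterogeneous or that $\lambda$ is not constant.
Let $(\tilde\theta,\tilde\eta)$ satisfy $\tilde\zeta_n\tilde\rho_n=\zeta_n\rho_n$ for $n\le3$.
Then, after a change of unit, there are constants $k_1,k_2>0$ such that, on $[0,T)$,
\[
\tilde Q=Q,\quad\tilde\lambda=\lambda,\quad\tilde\alpha=k_1\alpha,\quad\tilde S=k_2S.
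\]
Moreover,
\begin{enumerate}
\item if $z\equiv1$ in both models, then $k_1=k_2=1$;
\item if the records agree at every order, then $k_2=1$ and $\eta$ is the image of $\tilde\eta$ under $z\mapsto k_1z$.
\end{enumerate}
In each of these two cases the true incidences coincide.
\hfill$\square$
\end{Thm}

The constant $k_1$ in the second case is only the unit of $z$.
The use of all orders in that case is to be compared with capture-recapture on finitely many occasions, where unequal capture probabilities hide the population size \cite{Link}.

\begin{proof}
By Lemma \ref{l3}, $r$ is constant and $\tilde\theta$ also satisfies \eqref{stages}.
Put $W:=\tilde Q/c-Q$.

\smallskip
\noindent$\bullet$ {\bf Heterogeneous case: two identities.}
Fix $s\in[0,T)$ and let
\[
M_n:=\int x^ndS_s,\qquad\varphi_n(u):=\int x^nK^x(s,s+u)\,dS_s,
\]
so that $\varphi_n(u)\sim M_nQ(u)$ as $u\downarrow0$.
In products with $\varphi_n(u)$, functions of calendar time are evaluated at $s+u$.
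By \eqref{volt},
\begin{equation}
\label{hier}
\varphi_n+P*(\lambda\varphi_{n+1})=M_nQ,
\end{equation}
and similarly for $\tilde\theta$.
Since $r$ is constant, there are $c_2,c_3>0$, independent of $s$, such that $\tilde\varphi_2=c_2\varphi_2$ and, with $t=s+u$,
\begin{multline*}
\int x^3\tilde K^x(s,t)\tilde K^x(t,t+\varepsilon)\,d\tilde S_s\\
=c_3\int x^3K^x(s,t)K^x(t,t+\varepsilon)\,dS_s.
\end{multline*}
Closing gaps gives
\[
c\tilde M_2=c_2M_2,\quad c\tilde\varphi_3=c_3\varphi_3,\quad c^2\tilde M_3=c_3M_3.
\]
Expanding the same identity one step further with \eqref{edge2}, we obtain, as $\varepsilon\downarrow0$,
\[
c_3\varphi_3\,W(\varepsilon)/Q_1(\varepsilon)\to c\tilde\lambda\tilde\varphi_4-c_3\lambda\varphi_4.
\]
As $\varphi_3(u)>0$ for $u>0$, the limit $\kappa:=\lim_{\varepsilon\downarrow0}W(\varepsilon)/Q_1(\varepsilon)$ exists, and $c\tilde\lambda\tilde\varphi_4=c_3(\lambda\varphi_4+\kappa\varphi_3)$.

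Define the continuous function $\delta:=\frac{c_3}{cc_2}\tilde\lambda-\lambda$ on $[0,T)$.
Take \eqref{hier} for $\tilde\theta$, multiply it by $1/c_2$ for $n=2$ and by $c/c_3$ for $n=3$, and subtract \eqref{hier} for $\theta$.
This yields
\begin{align}
\label{n2}
(\tilde P-P)*(\lambda\varphi_3)+\tilde P*(\delta\varphi_3)&=M_2W,\\
\label{n3}
(\tilde P-P)*(\lambda\varphi_4)+\kappa\tilde P*\varphi_3&=M_3W.
\end{align}

\smallskip
\noindent$\bullet$ {\bf Heterogeneous case: conclusion.}
Dividing \eqref{n2} by $Q_1(u)$ and letting $u\downarrow0$ gives $\delta(s)M_3=\kappa M_2$.
Eliminating $W$ between \eqref{n2} and \eqref{n3} then gives
\begin{equation}
\label{key}
(\tilde P-P)*\psi=M_3\,\tilde P*\big((\delta-\delta(s))\varphi_3\big),
\end{equation}
where $\psi:=\lambda(M_2\varphi_4-M_3\varphi_3)$.
By the strict Cauchy--Schwarz inequality,
\begin{equation}
\label{psi}
\psi(u)/Q(u)\to\lambda(s)(M_2M_4-M_3^2)>0.
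\end{equation}
Since $|\tilde P-P|=O(Q)$, the left-hand side of \eqref{key} is $O(Q(u)Q_1(u))$.
By \eqref{stages}, it is $o(uQ_1(u))$.

Suppose that $\delta(s_1)<\delta(s_2)$ for some $s_1<s_2$.
For small $\varepsilon>0$, the function $\delta(t)-\varepsilon t$ attains its minimum over $[s_1,s_2]$ at a point $s<s_2$.
At this point, $\delta(s+v)-\delta(s)\geq\varepsilon v$ for small $v\geq0$.
For this $s$ and small $u$, the right-hand side of \eqref{key} is at least a positive multiple of
\[
\int_0^uvQ(v)\,dv\geq\frac u2\,Q_1(u),
\]
where we used Chebyshev's integral inequality.
This is a contradiction.
The case $\delta(s_1)>\delta(s_2)$ is excluded by applying the same argument to $-\delta$.

Hence $\delta$ is constant, and the right-hand side of \eqref{key} vanishes.
With $s=0$, \eqref{psi} and Titchmarsh's theorem give $\tilde Q=Q$ on $[0,T)$.
Therefore $c=1$, $\kappa=0$ and $\delta=0$.
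After a change of unit, $\tilde\lambda=\lambda$ and $\tilde K^x=K^x$.
As $r$ is constant, $\tilde\alpha=k_1\alpha$.
The records of order $2$ and Lemma \ref{l2} give $\tilde S_s=k_2S_s$, with $k_2$ independent of $s$.

\smallskip
\noindent$\bullet$ {\bf Homogeneous case.}
Exchanging the roles of the two models shows that $\tilde\theta$ is homogeneous.
The records of orders $1$ and $2$ show that $\tilde K$ is a constant multiple of $K$.
Condition (V) holds, because $\lambda$ is not constant and \eqref{stages} prevents $Q$ from being exponential near $0$.
Lemma \ref{l4} gives $\tilde Q=Q$ and $\tilde\lambda=\lambda$.
Then $\tilde\alpha=k_1\alpha$, and the record of order $1$ gives $\tilde S=k_2S$.

\smallskip
\noindent$\bullet$ {\bf The constants.}
Equality at order $n$ now means $k_2k_1^n\tilde\zeta_n=\zeta_n$.
If $z\equiv1$ in both models, the orders $1$ and $2$ give $k_1=k_2=1$.
If equality holds for all $n\geq1$, let $\hat\eta$ be the image of $\tilde\eta$ under $z\mapsto k_1z$.
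The measures $k_2z\,\hat\eta(dz)$ and $z\,\eta(dz)$ have bounded support and the same moments, so they are equal.
Neither $\eta$ nor $\hat\eta$ charges $0$, hence $\eta=k_2\hat\eta$.
Comparing total masses gives $k_2=1$.
\end{proof}

We apply this to the SEIRS system of \cite{FB}, with a time-varying contact rate:
\begin{subequations}
\label{seirs}
\begin{align}
\label{sa}
\dot S&=bN-\beta(t)SI/N+\omega R-\mu S,\\
\dot E&=\beta(t)SI/N-(\sigma+\mu)E,\\
\label{sc}
\dot I&=\sigma E-(\gamma+\mu+\nu)I,\\
\label{sd}
\dot R&=\gamma I-(\omega+\mu)R.
\end{align}
\end{subequations}
Here $N=S+E+I+R$, the rates $\sigma,\gamma,\omega$ are positive, and $\beta$ is positive and continuous.

\begin{Cor}
Consider a positive solution of \eqref{seirs} on $[0,T)$ for which $\beta I/N$ is not constant, reported as in Section \ref{s2}.
Then $\rho_1,\rho_2,\rho_3$ determine $\alpha$, $S$ and the true incidence on $[0,T)$.
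They also determine the unordered triple $\{\sigma,\gamma+\nu,\omega\}$ and the fatality ratio $\nu/(\gamma+\nu)$.

Suppose it is known in addition that $\nu=0$ and $b=\mu$, and that $N$ and the ordering of $\sigma,\gamma,\omega$ are given.
Then the whole state and the function $\beta$ are determined on $[0,T)$.
\hfill$\square$
\end{Cor}

\begin{proof}
The parameter is homogeneous, with $\lambda=\beta I/N$ and
\[
\int_0^\infty e^{-\xi u}\,dQ(u)=\frac{\sigma\gamma\omega}{(\xi+\sigma)(\xi+\gamma+\nu)(\xi+\omega)}.
\]
Thus $Q(u)\sim\sigma\gamma\omega u^3/6$, and Theorem \ref{t2} applies.
Being analytic, $Q$ is determined on $[0,\infty)$.
The poles of its transform give the triple, and $1-Q(\infty)=\nu/(\gamma+\nu)$.
Under the additional assumptions, \eqref{sa}, \eqref{sd} and \eqref{sc} give $R$, $I$ and $E$ in turn, and $\beta=\lambda N/I$.
\end{proof}

\section{NON-IDENTIFIABLE CASES}
\label{s6}

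We return to the model of Section \ref{s2}, and show that the exceptions in Theorem \ref{t1} and the order three in Theorem \ref{t2} are needed.

\begin{Thm}
\label{t3}
The following statements hold.
\begin{enumerate}
\item Let $\theta$ be homogeneous with $\sup\alpha<1$.
Suppose that $Q$ is exponential on $[0,T)$, or that $\lambda$ is constant on $[\tau,T)$.
Then for each $t<T$, some parameter has the same records of all orders and a different true incidence at $t$.
\item Let $T<\infty$ and let $Q$ be continuously differentiable.
Let $\lambda$ and $S$ be constant in time, with $m$ of bounded support.
For every small enough constant $\alpha$, some homogeneous parameter has the same records of orders $1$ and $2$ and a different true incidence.
\hfill$\square$
\end{enumerate}
\end{Thm}

\begin{proof}

\noindent$\bullet$ {\bf First statement.}
Let $c\in[\sup\alpha,1)$.
It suffices to find $\tilde Q$ and $\tilde\lambda\geq\lambda$ with $\tilde K=cK$.
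Indeed, $\tilde\alpha:=a/(c\tilde\lambda)\le1$ and $\tilde S:=cS$ then leave every $\rho_n$ unchanged, while the incidence is multiplied by $c\tilde\lambda/\lambda$.

If $P(u)=e^{-\omega u}$, then $K(s,t)=\omega\int_s^te^{-\int_v^t(\omega+\lambda)}dv$.
Take $\tilde Q$ exponential with rate $c\omega$, and $\tilde\lambda:=\lambda+(1-c)\omega$.
Then $\tilde K=cK$, and $c\tilde\lambda(t)-\lambda(t)=(1-c)(c\omega-\lambda(t))$ is nonzero for all but at most one value of $c$.

If $\lambda$ is constant on $[\tau,T)$, the infections that follow a given one form a renewal process, with renewal density $\lambda K$.
We use the classical fact that thinning preserves the renewal property, see e.g.\ \cite{Yannaros}.
Keep each of these infections with probability $c$.
The gaps become $\tilde D+\mathcal E_0$, with
\[
\tilde D:=D_0+\sum_{i=1}^{\mathcal N}(\mathcal E_i+D_i).
\]
Here all variables are independent, the $D_i$ are copies of $D$, the $\mathcal E_i$ are exponential with rate $\lambda$, and $\mathbb P(\mathcal N=n)=c(1-c)^n$ for $n\geq0$.
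The thinned process has renewal density $c\lambda K$.
Taking $\tilde\lambda:=\lambda$ and the law of $\tilde D$ for $\tilde Q$ therefore gives $\tilde K=cK$.

\smallskip
\noindent$\bullet$ {\bf Second statement.}
Let $\bar x$ bound the support of $m$.
Put $M_1:=\int x\,dS$ and $h(u):=\int x^2K^x(0,u)\,dS$.
Differentiating \eqref{volt} gives $\partial_uK^x(0,u)\geq-x\lambda K^x(0,u)$, so $\dot h\geq-\bar x\lambda h$.
Consequently $1*h\le Te^{\bar x\lambda T}h$ on $[0,T)$.

Let $\tilde\lambda:=(\bar x+1)\lambda$.
For $\varepsilon>0$, let $q$ solve the Volterra equation
\begin{equation}
\label{q}
q+\varepsilon\tilde\lambda\,h*q=\varepsilon(\dot h+\tilde\lambda h).
\end{equation}
Then $q=O(\varepsilon)$ uniformly on $[0,T)$, and so $q\geq\varepsilon\lambda h-C\varepsilon^2h$ for a constant $C$.
For small $\varepsilon$, the function $\tilde Q:=1*q$ is thus nondecreasing and at most $1$.
Integrating \eqref{q} shows that $\tilde K(s,t)=\varepsilon h(t-s)$ solves \eqref{volt} for $\tilde\lambda$, $\tilde Q$ and $x=1$.

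Take $\tilde a:=a/(\varepsilon M_1)$ and $\tilde S:=\varepsilon M_1^2$.
Then $\tilde\rho_1=aM_1=\rho_1$ and $\tilde\rho_2(s,t)=a^2h(t-s)=\rho_2(s,t)$.
The incidence is multiplied by $\varepsilon(\bar x+1)M_1$, which is less than $1$ for small $\varepsilon$.
The choice of $\varepsilon$ does not depend on $\alpha$, and $\tilde\alpha\le1$ as soon as $\alpha\le\varepsilon(\bar x+1)M_1$.
\end{proof}

\begin{Rem}
For $T=\infty$ and $\sup\alpha<1$, Theorems \ref{t1} and \ref{t3} give a complete classification.
The records fail to determine the true incidence on $[3\tau,\infty)$ if and only if the population is homogeneous and either $D$ is exponential or $\lambda$ is constant on $[\tau,\infty)$.
In particular, at an endemic equilibrium the incidence is determined exactly when susceptibility is heterogeneous.
\hfill$\square$
\end{Rem}

\section{CONCLUSIONS}

Under all-or-nothing immunity and independent reporting, linked reinfection dates separate transmission, reporting, waning and susceptibility, with no parametric model for any of them.
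Apart from the effects of a finite window, the only obstructions arise in homogeneous populations, with a constant force of infection or an exponential protection time.
Heterogeneous susceptibility, usually a source of confounding, removes both obstructions.

These results concern exact data.
The proofs use gaps close to the shortest protection time, which are rare in practice, and we have not established any stability estimate.
We also leave open the case of gradually waning protection, and that of propensities to report which are correlated with susceptibility.

\end{document}
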